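\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\bv}{\mathbf v}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Asymptotically Efficient Detection of Mean Change-points in Mixing Time Series with Unknown Conditional Densities}
\author{Claude}
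\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests for a change of order $N^{-1/2}$ in the mean of a multivariate time series whose noise law, including its dependence structure, is unknown. We construct a randomized CUSUM process from estimated scores. Under a summable weak dependence condition, which covers short-memory linear processes with stationary $m$-dependent innovations, its null limit is a standard Brownian bridge. No density and no nonsingular long-run covariance $\Sigma$ are needed. The local power is governed by a Fisher information rate $\I$, which is never smaller than $\Sigma^{-1}$ when the latter exists, and can be arbitrarily larger.

Our main theorem shows that the data contain no further information. Suppose that the noise has summable $\beta$-mixing coefficients and that one observation has a conditional density given all the others. Then the change-point model is locally asymptotically normal in every direction of finite information, and the estimated process recovers the likelihood ratios of centered changes. Against changes in these directions it attains the best limiting weighted average power of tests that know the noise law up to location. Changes in all other directions are detected with power tending to one. The same holds for invertible short-memory linear filters of such sequences, under a first moment and a total variation smoothness condition. An example shows that the conditional density assumption cannot be dropped.
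\end{abstract}

\tableofcontents

\section{Introduction}

A large shift in the level of a time series can be seen in a plot. Formal tests matter when the shift is buried in the noise, as when a group of sensors slips slightly out of calibration. Since \citet{page}, the usual tool has been the cumulative sum (CUSUM) of the observations. For independent non-Gaussian data it is better to accumulate the location score of the noise, and this score can be estimated at no asymptotic cost. This paper finds the corresponding statement when the form of the dependence is also unknown.

We observe the $d$-dimensional vectors
\begin{equation}\label{model}
Y_t=X_t+N^{-1/2}h(t/N),\qquad t=1,\dots,N.
\end{equation}
The noise $\{X_t\}_{t\in\Z}$ is strictly stationary and need not be centered. The function $h$ is a step function, constant on each of finitely many intervals $(s_{i-1},s_i]$ that partition $(0,1]$. The basic problem is
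\[
H_0:\ h\text{ is constant}\qquad\text{vs}\qquad H_a:\ h=u+\delta\one_{(s,1]},\quad \delta\ne0,\quad 0<s<1 .
\]

Our starting point is \citet{samanta}, who treats linear processes $X_t=\mu+\sum_kC_k\xi_{t-k}$ with $m$-dependent innovations. The test in that paper standardizes the CUSUM by an estimate of the long-run covariance $\Sigma$ and uses the critical values of \citet{kiefer}. The possible singularity of $\Sigma$ is noted there as a limitation. The local power of such a test is a function of $\delta^T\Sigma^{-1}\delta$.

It is not clear what the best power in this model is. An $m$-dependent sequence need not be Markov of any order, no finite-dimensional family of transformations reduces the model to independent residuals, and there is no usable formula for the likelihood. We show that the answer is governed by
\begin{equation}\label{introI}
\I(\delta)=\sup_\phi\frac{(\E\,\partial_\delta\phi)^2}{\sigma^2(\phi)} .
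\end{equation}
Here $\phi$ ranges over bounded smooth functions of finitely many consecutive observations, $\partial_\delta\phi$ is the derivative under a common shift of the arguments in direction $\delta$, and $\sigma^2(\phi)$ is the long-run variance of $\phi$. We prove three theorems.

\begin{enumerate}
\item Under the weak dependence condition (W) below, one data-driven test has limiting size $\alpha$ with Kiefer's critical values. Its local power is that of the classical test with $\delta^T\Sigma^{-1}\delta$ replaced by $\I(\delta)$, which is at least as large. Singular $\Sigma$ is allowed, and the power tends to one if $\I(\delta)=\infty$ (Theorem \ref{thm:test}).

\item Suppose that $X$ has summable $\beta$-mixing coefficients and that $X_0$ has a conditional density given $(X_t)_{t\ne0}$. Then \eqref{model} is locally asymptotically normal with information exactly $\I$, for every step function with values in $\{\I<\infty\}$ (Theorem \ref{thm:lan}). We assume no smoothness of the conditional density, and no rate at which it forgets distant observations. The theorem also covers invertible linear filters of such sequences, under the moment, summability and smoothness conditions in (R2) below.

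\item Under the assumptions of item 2, tests computed from the data alone attain the best limiting weighted average power of tests that know the noise law up to location. The weight may be any compactly supported law on changes of finite information (Theorem \ref{thm:opt}).
\end{enumerate}

The difficulty lies in item 2. The likelihood of the whole sample might contain information that no sum of local scores can reach, and Section \ref{sec:app} shows that this does happen for a $1$-dependent Gaussian sequence without a conditional density. We exclude it in two steps. First, a statistic of a long block is itself a candidate in \eqref{introI}, and this bounds the Hellinger distance between a block and its translate. Second, the conditional density lets us erase a few observations and simulate them again from their neighbors. The sample can therefore be cut into nearly independent blocks without loss.

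For independent noise, adaptation to an unknown density goes back to \citet{stein}, \citet{hajek}, \citet{beran} and \citet{stone}. \citet{ritov} obtained it for estimating a change-point. The time series results of \citet{kreiss} and \citet{dkw} concern parametric dynamics driven by independent innovations, and \citet{br} prove local asymptotic normality for parametric hidden Markov models. In change-point testing, \citet{ap} derive optimal tests from a parametric likelihood, and \citet{sowell} from a fixed set of moment conditions. \citet{ksn} study optimal rates for Gaussian noise. \citet{dfw} improve on the CUSUM under heavy tails and dependence by using a fixed robust statistic. \citet{muller} shows that Gaussian-optimal tests cannot be improved if validity is demanded whenever the partial sums obey an invariance principle. Our assumptions leave room for improvement because they also control nonlinear functions of the data. To our knowledge, neither the power envelope nor its attainability was known for a general mixing law, or for a general $m$-dependent one.

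Three ingredients are borrowed. Formula \eqref{introI} is a long-run version of the variational definition of Fisher information in \citet{huber}. The use of a growing list of moment functions follows \citet{newey}. Lemma \ref{lem:block} is a relative of the superadditivity of Fisher information \citep{carlen}.

Section \ref{sec:pre} contains the assumptions and auxiliary facts, and Section \ref{sec:theory} the construction and the theorems. Section \ref{sec:app} applies them to particular models.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for Euclidean and operator norms, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The Hellinger affinity and distance are $\rho(P,Q)=\int\sqrt{dP\,dQ}$ and $H=(2-2\rho)^{1/2}$. The affinity is multiplicative over products and does not decrease when a Markov kernel is applied to both measures. Also,
\begin{equation}\label{rhoTV}
|\rho(P,Q)-\rho(P',Q)|\le H(P,P')\le(2\|P-P'\|)^{1/2}.
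\end{equation}
Throughout, $W$ is a standard $d$-dimensional Brownian motion and $B(t)=W(t)-tW(1)$.

The coefficient $\beta(k)$ of a stationary sequence $\xi$ is the total variation distance between the joint law of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$ and the product of their laws. We set $\beta(0)=1$. By induction, the joint law of $\nu+1$ successive blocks at distances at least $k$ is within $\nu\beta(k)$ of the product law.

\begin{definition}[Condition (W)]
We have $X_t=f((\xi_{t+k})_{k\in\Z})$, where $f$ is measurable and $\xi$ is a strictly stationary sequence in a Polish space with $\sum_k\beta(k)<\infty$. There are approximations $X_{t,l}=f_l(\xi_{t-l},\dots,\xi_{t+l})$ such that
\[
\sum_{l\ge0}a(l)<\infty,\qquad a(l)=\E\big(1\wedge|X_0-X_{0,l}|\big).
\]
We may and do take $a$ nonincreasing.
\end{definition}

For a stationary sequence $\xi$ in $\R^d$, let $\PP$ be its law, and let $\PP^{\bv}$ be the law of $(\xi_t+v_t)_{t\in\Z}$. Let $\theta(v)$ be the value of $\|\PP^\bv-\PP\|$ when $v_0=v$ and all other $v_t$ vanish.

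\begin{definition}[Condition (R)]
One of the following holds.
\begin{enumerate}
\item[(R1)] $X$ itself satisfies $\sum_k\beta(k)<\infty$, and the conditional law of $X_0$ given $(X_t)_{t\ne0}$ almost surely has a Lebesgue density.
\item[(R2)] $X_t=\mu+\sum_{k\in\Z}C_k\xi_{t-k}$, where $\sum_k|k||C_k|<\infty$ and the $d\times d$ matrix $C(z)=\sum_kC_kz^k$ is invertible for $|z|=1$. The sequence $\xi$ is strictly stationary, with $\E|\xi_0|<\infty$, $\sum_k\beta(k)<\infty$ and $\theta(v)=O(|v|)$.
\end{enumerate}
\end{definition}

Both versions imply (W). In the first, $a=0$. In the second, $a(l)\le\E|\xi_0|\sum_{|k|>l}|C_k|$.

Let $\F$ be the class of bounded functions $\phi:(\R^d)^r\to\R$, $r\ge1$, with bounded continuous first derivatives. It is a vector space if we allow dummy arguments. Put $\phi_{[t]}=\phi(X_{t+1},\dots,X_{t+r})$ and
\[
\partial_\delta\phi(x)=\frac{d}{du}\phi(x_1+u\delta,\dots,x_r+u\delta)\Big|_{u=0}.
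\]
Means and variances of such functions refer to the stationary law of $X$. A function $F$ of $b$ arguments has \emph{type} $(M,L)$ if $|F|\le M$ and $|F(x)-F(x')|\le L\sum_t(1\wedge|x_t-x'_t|)$. Every member of $\F$ has some type.

\begin{lemma}\label{lem:cov}
Assume (W), and let $F$ have $b$ arguments and type $(M,L)$. The covariance between the values of $F$ on two blocks at distance at least $k$ is bounded in absolute value by
\[
2M^2\beta(\lfloor k/3\rfloor)+4MLb\,a(\lfloor k/3\rfloor).
\]
\end{lemma}

\begin{proof}
Put $l=\lfloor k/3\rfloor$. Replacing each $X_t$ by $X_{t,l}$ changes each factor by at most $Lb\,a(l)$ in $L^1$. The new factors depend on blocks of $\xi$ at distance at least $l$.
\end{proof}

Thus $\sigma^2(\phi)=\sum_{t\in\Z}\Cov(\phi_{[0]},\phi_{[t]})$ converges absolutely for $\phi\in\F$, and it equals $\lim_n n^{-1}\Var\sum_{t=1}^n\phi_{[t]}$.

\begin{definition}[Information rate]
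Under (W), let
\[
\I(\delta)=\sup_{\phi\in\F}\{2\E\,\partial_\delta\phi-\sigma^2(\phi)\}\in[0,\infty],\qquad \V=\{\delta\in\R^d:\I(\delta)<\infty\}.
\]
\end{definition}

This is the precise meaning of \eqref{introI}. The number $\I(\delta)^{1/2}$ is the norm of the functional $\phi\mapsto\E\partial_\delta\phi$ with respect to the Hilbert seminorm $\sigma$. The functional is linear in $\delta$. Hence $\V$ is a subspace, $\I$ is a quadratic form on $\V$, and
\begin{equation}\label{CR}
(\E\partial_\delta\phi)^2\le\I(\delta)\,\sigma^2(\phi),\qquad\delta\in\V,\ \phi\in\F .
\end{equation}

\begin{lemma}\label{lem:dens}
For a stationary sequence $\xi$ in $\R^d$, we have $\|\PP^\bv-\PP\|\le\sum_t\theta(v_t)$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\xi_0$ has a conditional density given the other terms;
\item[(b)] $\theta(v)\to0$ as $v\to0$;
\item[(c)] for every $g$, the block $(\xi_1,\dots,\xi_g)$ has a conditional density given the other terms.
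\end{enumerate}
\end{lemma}

\begin{proof}
For finitely supported $\bv$, the inequality follows from the triangle inequality and stationarity. The general case follows because the distance is the supremum of the distances between finite-dimensional marginals.

Continuity of translation in $L^1$ and dominated convergence show that (a) implies (b). Assume (b), and add to $(\xi_1,\dots,\xi_g)$ an independent vector that is uniform on a ball of radius $\epsilon$. The resulting law is absolutely continuous with respect to the product of Lebesgue measure and the law of the other terms. It converges to $\PP$ in total variation as $\epsilon\to0$, so $\PP$ is absolutely continuous too. This is (c), which contains (a).
\end{proof}

The next lemma identifies a likelihood ratio from a bound on the affinity. Here and below, $dQ/dP$ is the density of the absolutely continuous part of $Q$.

\begin{lemma}\label{lem:sandwich}
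Let $v\ge0$. Suppose that $T_N\Rightarrow \mathcal N(-v/2,v)$ under $P_N$, that $T_N\Rightarrow \mathcal N(v/2,v)$ under $Q_N$, and that $\liminf\rho(P_N,Q_N)\ge e^{-v/8}$. Then $\log(dQ_N/dP_N)=T_N+o_{P_N}(1)$.
\end{lemma}

\begin{proof}
Let $L_N=dQ_N/dP_N$, and let $y$ be $e^{T_N/2}$ truncated to $[e^{-M},e^M]$. Then
\[
\E_{P_N}\big[(\sqrt{L_N}-y)^2/y\big]\le\E_{Q_N}y^{-1}+\E_{P_N}y-2\rho(P_N,Q_N).
\]
Both expectations on the right tend to $e^{-v/8}$ as $N\to\infty$ and then $M\to\infty$. It follows that $\E_{P_N}[(\sqrt{L_N}-e^{T_N/2})^2;|T_N|\le M_0]\to0$ for every $M_0$. Since $T_N$ is tight, the claim follows.
\end{proof}

\section{Theoretical results}\label{sec:theory}

We begin with an information inequality for functions of a long block. Put
\[
\bar\beta(g)=4\sum_{k\ge1}\beta(\lfloor kg/3\rfloor),\qquad \bar a(g)=8\sum_{k\ge1}a(\lfloor kg/3\rfloor).
\]
Both are $o(1/g)$, because a nonincreasing summable sequence $\epsilon$ satisfies $\sum_{k\ge1}\epsilon(kg)\le(2/g)\sum_{j\ge g/2}\epsilon(j)$.

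\begin{lemma}\label{lem:block}
Assume (W). If $\delta\in\V$, $g\ge1$, and $F\in\F$ has $b$ arguments and type $(M,L)$, then
\[
(\E\partial_\delta F)^2\le(b+g)\,\I(\delta)\,\{\Var F+M^2\bar\beta(g)+MLb\,\bar a(g)\}.
\]
\end{lemma}

\begin{proof}
Let $p=b+g$. Split $\sum_{t=1}^{np}F_{[t]}$ into residue classes modulo $p$. By Minkowski's inequality, its variance is at most $p^2\Var\sum_{k=1}^nF_{[kp]}$. Dividing by $np$ and letting $n\to\infty$ gives
\[
\sigma^2(F)\le p\sum_{k\in\Z}\Cov(F_{[0]},F_{[kp]}).
\]
For $k\ne0$ the two blocks are at distance at least $|k|g$. Now apply Lemma \ref{lem:cov} and \eqref{CR}.
\end{proof}

\begin{remark}\label{rem:fisher}
Let $I_b(\delta)=\sup\{2\E\partial_\delta F-\Var F\}$, over $F\in\F$ with $b$ arguments, be the Fisher information of a block for a common shift. Taking $F$ to be a sum of translates of $\phi$ gives $\I\le\liminf I_b/b$. If $X$ is $m$-dependent, the preceding proof gives $I_b\le(b+m)\I$, so that $\I=\lim I_b/b$. For independent noise, $\I$ is the ordinary Fisher information.
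\end{remark}

\begin{proposition}\label{prop:sigma}
Assume (W), $\E|X_0|^2<\infty$ and $b^{-1}\Cov(\sum_{t=1}^bX_t)\to\Sigma$. Then $\I(\delta)=\infty$ for $\delta$ outside the range of $\Sigma$. For all other $\delta$ we have $\I(\delta)\ge\delta^T\Sigma^+\delta$, where $\Sigma^+$ is the pseudoinverse.
\end{proposition}

\begin{proof}
Let $\delta\in\V$ and $v\in\R^d$. Put $S=b^{-1/2}\sum_{t=1}^bv^T(x_t-\E X_0)$ and $F=M\sin(S/M)$. Then $F$ has type $(M,2M+|v|)$, and
\[
\Var F\le\E S^2,\qquad |\E\partial_\delta F|\ge\sqrt b\,|v^T\delta|\,\{1-\E S^2/(2M^2)\}.
\]
Use Lemma \ref{lem:block} with $g=\lceil\epsilon b\rceil$. Let $b\to\infty$, and then $M\to\infty$ and $\epsilon\to0$. We obtain $(v^T\delta)^2\le\I(\delta)v^T\Sigma v$. Take $v\in\ker\Sigma$ for the first claim and $v=\Sigma^+\delta$ for the second.
\end{proof}

\subsection{The test}

Fix once and for all a list $\phi_1,\phi_2,\dots$ of $C^2$ functions in $\F$ with bounded second derivatives. The first $d$ are the arctangents of the coordinates of one observation. For every $r$, the list contains a subset of $C_c^1((\R^d)^r)$ that is dense in the $C^1$ norm. By inserting zero functions, we arrange that $\phi_j$ has $r_j\le j$ arguments, and that $\phi_j$ and its partial derivatives of orders one and two are bounded by $2j$. Set
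\[
K=\lceil\log N\rceil,\qquad b=\lfloor N^{3/4}\rfloor,\qquad g=\lfloor N^{2/3}\rfloor,\qquad n=\lfloor N/(b+g)\rfloor .
\]
For $i\le n$, let $\bY_i$ be the block of $b$ observations starting at $t_i=(i-1)(b+g)+1$. Define $\bX_i$ likewise. For a block $y$, put
\[
S_j(y)=b^{-1/2}\sum_{t=1}^{b-r_j+1}\phi_j(y_t,\dots,y_{t+r_j-1}),\qquad
\Psi(y)=\Big(K\cos\frac{S_j(y)}K,\ K\sin\frac{S_j(y)}K\Big)_{j\le K}.
\]
The sines and cosines keep the features bounded without our having to center $S_j$. Let $\dot\Psi(y)$ be the $2K\times d$ matrix with $\dot\Psi(y)\delta=b^{-1/2}\partial_\delta\Psi(y)$.

Let $\hat D$ be the sample mean of the $\dot\Psi(\bY_i)$. Let $\hat\Omega$ be the sample covariance matrix of the $\Psi(\bY_i)$ plus $K^{-2}$ times the identity. Let $Z_i=\Psi(\bY_i)+K^{-1}\zeta_i$, where the $\zeta_i$ are auxiliary independent standard normal vectors. This small randomization prevents degeneracy. Our estimated information and CUSUM process are
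\[
\hat J=\hat D^T\hat\Omega^{-1}\hat D,\qquad
\hat B(t)=\hat J^{-1/2}\hat D^T\hat\Omega^{-1}\,\frac1{\sqrt n}\sum_{i\le nt}(Z_i-\bar Z),
\]
with $\hat B=0$ if $\hat J$ is singular. The population counterparts are
\[
D=\E\dot\Psi(\bX_1),\qquad\Omega=\Cov\Psi(\bX_1)+K^{-2}\mathrm{Id},\qquad J_N=D^T\Omega^{-1}D,
\]
\[
A=J_N^{-1/2}D^T\Omega^{-1},\qquad W_N(t)=\frac A{\sqrt n}\sum_{i\le nt}\{Z_i-\E\Psi(\bX_1)\}.
\]
Let $W_N^0$ be $W_N$ computed from $X$ in place of $Y$. We write $K^*$ for a quantity bounded by a constant times a fixed power of $K$. Its value may change from place to place.

\begin{lemma}\label{lem:exp}
Assume (W).
\begin{enumerate}
\item[(a)] $\delta^TJ_N\delta\to\I(\delta)$ for every $\delta$, and $\liminf\lambda_{\min}(J_N)>0$.
\item[(b)] $W_N^0\Rightarrow W$ in $D[0,1]$.
\item[(c)] Let $h=h_N$ have a bounded number of steps, with $\sup|h|\le K^3$. Then $\hat J-J_N\to0$ in probability and, uniformly in $t$,
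\begin{align}
W_N(t)&=W_N^0(t)+J_N^{1/2}\int_0^th+o_P(1),\label{expW}\\
\hat B(t)&=W_N(t)-tW_N(1)+o_P(1).\label{expB}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $\Psi$, $\dot\Psi$ and $\Psi\Psi^T$ have type $(K^*,K^*b^{-1/2})$. Also $|\Omega^{-1}|,|\hat\Omega^{-1}|\le K^2$.

(a) We have $\delta^TJ_N\delta=\max_c\{2c^TD\delta-c^T\Omega c\}$. Fix $j$ and $\lambda\in\R$. For large $N$ there is a vector $c$ with $|c|=|\lambda|$ and $c^T\Psi=\lambda K\sin\{(S_j-\E S_j)/K\}$. For this vector,
\begin{align*}
c^T\Omega c&\le\lambda^2(\Var S_j+K^{-2})\to\lambda^2\sigma^2(\phi_j),\\
c^TD\delta&=\lambda\,\E\Big[\cos\frac{S_j-\E S_j}K\cdot\frac1b\sum_t\partial_\delta\phi_j(X_t,\dots,X_{t+r_j-1})\Big]\to\lambda\,\E\partial_\delta\phi_j .
\end{align*}
The last convergence is uniform in $|\delta|\le1$, because the cosine tends to one in probability and the average is bounded. For $j\le d$ we have $\E\partial_\delta\phi_j=\delta_j\E(1+(X_0^{(j)})^2)^{-1}$, where $X_0^{(j)}$ is the $j$th coordinate. Taking $j$ with $|\delta_j|$ largest, and a small $\lambda$ with the sign of $\delta_j$, gives the eigenvalue bound.

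Every $\phi\in\F$ is, together with its first derivatives, a pointwise limit of members of the list that have the same number of arguments and bounded $C^1$ norms. To see this, multiply $\phi$ by a cutoff and then approximate. Along such a sequence, $\E\partial_\delta\phi_j\to\E\partial_\delta\phi$ and $\sigma^2(\phi_j)\to\sigma^2(\phi)$, by dominated convergence and Lemma \ref{lem:cov}. Taking $\lambda=1$ gives $\liminf\delta^TJ_N\delta\ge\I(\delta)$.

Conversely, let $\delta\in\V$, $c=\Omega^{-1}D\delta$, $F=c^T\Psi$ and $v_N=\delta^TJ_N\delta$. Then $F$ has type $(K^*,K^*b^{-1/2})$, $\E\partial_\delta F=\sqrt b\,v_N$ and $\Var F\le v_N$. Lemma \ref{lem:block} gives
\[
b\,v_N^2\le(b+g)\I(\delta)\{v_N+K^*\sqrt b/g\}.
\]
Hence $\limsup v_N\le\I(\delta)$.

(b) Since $A\Omega A^T=\mathrm{Id}$, we have $|A|\le K$. Put $l=\lfloor g/3\rfloor$ and replace each $X_t$ by $X_{t,l}$. This changes $\Psi(\bX_i)$ and $\dot\Psi(\bX_i)$ by at most $K^*\sqrt b\,a(l)$ in $L^1$. It therefore changes $A\Omega A^T$ by $o(1)$. It changes $W_N^0$, uniformly, by $O_P(K^*\sqrt N a(l))=O_P(K^*N^{-1/6})$. The joint law of the new blocks is within $n\beta(l)=o(1)$ of that of independent copies. For independent blocks, the summands have third moments at most $K^*=o(\sqrt n)$. The invariance principle for triangular arrays under Lyapunov's condition proves (b).

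The same replacement and Kolmogorov's inequality show that
\begin{equation}\label{maxineq}
\max_{k\le n}\Big|\sum_{i\le k}\{F(\bX_i)-\E F\}\Big|=O_P(K^*\sqrt n)\qquad\text{for }F=\Psi,\ \dot\Psi,\ \Psi\Psi^T.
\end{equation}
The partial sums of the $\zeta_i$ obey the same bound.

(c) Put $h_i=h(t_i/N)$. Second derivatives of $\Psi$ under a common shift are bounded by $K^*b$. If block $i$ contains no step of $h$, Taylor's formula gives
\[
\Psi(\bY_i)=\Psi(\bX_i)+\sqrt{b/N}\,\dot\Psi(\bX_i)h_i+O(K^*/n),\qquad
\dot\Psi(\bY_i)=\dot\Psi(\bX_i)+O(K^*n^{-1/2}).
\]
The other blocks are bounded in number, and each contributes $O(K^*)$. With \eqref{maxineq}, this shows that $\hat D-D$ and $\hat\Omega-\Omega$ are $O_P(K^*n^{-1/2})$. The maps $J\mapsto J^{\pm1/2}$ are Lipschitz on matrices whose eigenvalues are bounded away from zero. By (a), $\hat J-J_N$ and $\hat J^{-1/2}\hat D^T\hat\Omega^{-1}-A$ are therefore also $O_P(K^*n^{-1/2})$.

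Since $h$ has boundedly many steps, \eqref{maxineq} also gives, uniformly in $t$,
\[
\frac1n\sum_{i\le nt}\dot\Psi(\bX_i)h_i=D\int_0^th+O_P(K^*n^{-1/2}).
\]
Now $nb/N=1+O(N^{-1/12})$ and $AD=J_N^{1/2}$, so \eqref{expW} follows. Finally, $n^{-1/2}\sum_{i\le nt}\{Z_i-\E\Psi(\bX_1)\}$ is uniformly $O_P(K^*)$. We may thus replace the estimated matrix in $\hat B$ by $A$, and $\lfloor nt\rfloor/n$ by $t$. This proves \eqref{expB}.
\end{proof}

Fix $\alpha\in(0,1)$. Let $k_\alpha$ be the upper $\alpha$-quantile of $\sup_t|B(t)|^2$, whose continuous distribution was computed by \citet{kiefer}. We reject $H_0$ when
\begin{equation}\label{test}
\sup_t|\hat B(t)|^2>k_\alpha\qquad\text{or}\qquad
\max_{k\le N}\Big|\sum_{t\le k}\big(\arctan Y_t-\overline{\arctan Y}\big)\Big|>K^2\sqrt N .
\end{equation}
The arctangent acts coordinatewise. The second criterion serves only to catch large changes. With $e_1$ a unit vector, define
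\[
\Pi_s(x)=P\Big(\sup_t\big|B(t)-\sqrt x\,(s\wedge t-st)e_1\big|^2>k_\alpha\Big),\qquad\Pi_s(\infty)=1 .
\]

\begin{theorem}\label{thm:test}
Assume (W), and fix $s\in(0,1)$. The rejection probability of the test \eqref{test} converges to
\begin{enumerate}
\item[(i)] $\alpha$, if $h$ is a fixed constant;
\item[(ii)] $\Pi_s(\I(\delta))$, if $h=u+\delta\one_{(s,1]}$ with $u,\delta\in\R^d$ fixed;
\item[(iii)] $1$, if $h=\delta_N\one_{(s,1]}$ with $|\delta_N|\to\infty$. This includes every change of fixed nonzero size.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cov}, a sum of $k$ consecutive terms $\arctan(X_t+v)$ has variance $O(k)$, uniformly in $v$. By the Rademacher--Menshov maximal inequality, the second statistic in \eqref{test} is $O_P(K\sqrt N)$ when $h=0$. A fixed $h$ changes it by $O(\sqrt N)$. The second criterion is therefore negligible in (i) and (ii).

By Lemma \ref{lem:exp}, for $h=u+\delta\one_{(s,1]}$,
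\begin{equation}\label{drift}
\hat B(t)=W_N^0(t)-tW_N^0(1)-(s\wedge t-st)J_N^{1/2}\delta+o_P(1),
\end{equation}
and $|J_N^{1/2}\delta|^2\to\I(\delta)$. If this limit is infinite, the statistic diverges. Otherwise, pass to subsequences along which $J_N^{1/2}\delta$ converges, and use the rotation invariance of $B$. The law of the shifted bridge is equivalent to that of $B$, so the limiting statistic has no atom at $k_\alpha$. This proves (i) and (ii).

For (iii), it suffices to treat two cases. If $|\delta_N|\le K^3$, then \eqref{drift} still holds, and $|J_N^{1/2}\delta_N|\to\infty$ by Lemma \ref{lem:exp}(a). Suppose that $|\delta_N|>K^3$. There is $c>0$ with $|\E\arctan(X_0+v)-\E\arctan X_0|\ge c(1\wedge|v|)$ for all $v$. At $k=\lfloor Ns\rfloor$, the sum in \eqref{test} then has a mean of order at least $K^3\sqrt N$ and fluctuations $O_P(\sqrt N)$. So the second criterion rejects with probability tending to one.
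\end{proof}

\begin{remark}\label{rem:dom}
In the setting of Proposition \ref{prop:sigma}, suppose that the partial sums obey the invariance principle and that $\Sigma$ is nonsingular and consistently estimated. The classical CUSUM test then has limiting power $\Pi_s(\delta^T\Sigma^{-1}\delta)$. The function $\Pi_s$ is nondecreasing by the inequality of \citet{anderson}. Hence the test \eqref{test} is asymptotically at least as powerful at every $(s,\delta)$.
\end{remark}

\subsection{Local asymptotic normality}

We now bound the information in the whole sample. The first step turns Lemma \ref{lem:block} into a bound on Hellinger distances. That lemma controls only bounded functions, so we regularize the likelihood ratio.

\begin{lemma}\label{lem:hell}
Let $\xi$ be a stationary sequence in $\R^d$ with $\sum_k\beta(k)<\infty$ and information rate $\I_\xi$. Let $\I_\xi(\delta)<\infty$, and let $Q_u$ be the law of $(\xi_t+u\delta)_{t=1}^b$. For all $b,g\ge1$ and $u>0$,
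\[
H(Q_0,Q_u)\le\frac u2\sqrt{(b+g)\I_\xi(\delta)}+3\bar\beta(g)^{1/4}.
\]
\end{lemma}

\begin{proof}
Put $c^2=(b+g)\I_\xi(\delta)$ and fix $\epsilon>\bar\beta(g)^{1/2}$. Let $F\in\F$ have $b$ arguments, with $|F|\le M$. Apply Lemma \ref{lem:block}, with $a=0$, to the translates of $F$, and integrate. For $v'<v$ we get
\begin{equation}\label{int}
|Q_vF-Q_{v'}F|\le c\int_{v'}^v\big(\Var_{Q_x}F+\epsilon^2M^2\big)^{1/2}dx .
\end{equation}
This extends to all Borel $F$ with $|F|\le M$, by approximation in $L^2$ of the finite measure $Q_v+Q_{v'}+\int_{v'}^vQ_x\,dx$. In particular, $v\mapsto Q_v$ is Lipschitz in total variation.

Write $q_v$ for densities with respect to a measure that dominates the finitely many laws in a given formula. Define
\[
\Gamma(v)=\int\big(\sqrt{q_v+\epsilon q_0}-\sqrt{q_0}\big)^2=2+\epsilon-2\int\sqrt{q_0(q_v+\epsilon q_0)} .
\]
The function $x\mapsto2\sqrt{q_0(x+\epsilon q_0)}$ is concave on $[0,\infty)$, with derivative between $0$ and $\epsilon^{-1/2}$. So $\Gamma$ is Lipschitz, and
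\[
\Gamma(v)-\Gamma(v')\le Q_{v'}F-Q_vF,\qquad F=\sqrt{q_0/(q_v+\epsilon q_0)}\le\epsilon^{-1/2},
\]
where $F=0$ on $\{q_0=0\}$. Moreover,
\[
\Var_{Q_v}F\le\int q_v(F-1)^2\le\Gamma(v).
\]
By the Lipschitz property, $\Var_{Q_x}F\le\Gamma(v)+O(|x-v|)$, with a constant that does not depend on $F$. Insert this into \eqref{int} and let $v'\uparrow v$. We find $\Gamma'\le c(\Gamma+\epsilon)^{1/2}$ almost everywhere. Since $\Gamma(0)\le\epsilon$, it follows that
\[
\{\Gamma(u)+\epsilon\}^{1/2}\le\sqrt{2\epsilon}+cu/2 .
\]
Finally, $H(Q_0,Q_u)\le\Gamma(u)^{1/2}+\sqrt\epsilon$. Let $\epsilon\downarrow\bar\beta(g)^{1/2}$.
\end{proof}

This bound is sharp only when the distance is small. The second step cuts the sample into pieces for which it is small.

\begin{proposition}\label{prop:aff}
Let $\xi$ satisfy (R1), and let $h$ be a step function with $\I_\xi(h(t))<\infty$ for all $t$. Put $v_t=N^{-1/2}h(t/N)$ for $1\le t\le N$, and $v_t=0$ otherwise. Then
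\[
\liminf_{N\to\infty}\rho(\PP,\PP^\bv)\ge\exp\Big\{-\frac18\int_0^1\I_\xi(h(t))\,dt\Big\}.
\]
\end{proposition}

\begin{proof}
Fix $0=s_0<\dots<s_\nu=1$ such that $h=\delta_i$ on $(s_{i-1},s_i]$ and $x_i=(s_i-s_{i-1})\I_\xi(\delta_i)<8$. Fix integers $R>g\ge1$, which do not depend on $N$. For $0\le i\le\nu$, put $c_i=\lfloor Ns_i\rfloor$ and define the gap $G_i=\{c_i+1,\dots,c_i+g\}$.

\emph{A gap can be simulated from its neighbors.} By Lemma \ref{lem:dens}, $(\xi_1,\dots,\xi_g)$ has a conditional density $q(x)$ given the other terms. Its conditional density given only the other terms with $|t|\le R$ is the conditional expectation $q_R(x)$ of $q(x)$. By martingale convergence, $\E|q_R(x)-q(x)|\to0$ for almost every $x$. This quantity is dominated by the integrable function $2\E q(x)$. Hence
\[
\omega(g,R):=\frac12\int\E|q_R(x)-q(x)|\,dx\to0\qquad(R\to\infty).
\]
Let $\mathsf T_i$ be the Markov kernel that redraws the terms in $G_i$ from $q_R$, evaluated at the other terms in $[c_i-R,c_i+R]$, and leaves everything else unchanged. Then $\|\PP\mathsf T_i-\PP\|=\omega(g,R)$. Kernels contract total variation, so $\mathsf T=\mathsf T_0\cdots\mathsf T_\nu$ satisfies
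\begin{equation}\label{sim0}
\|\PP\mathsf T-\PP\|\le(\nu+1)\omega(g,R).
\end{equation}
For large $N$ the intervals $[c_i-R,c_i+R]$ are disjoint, and $\mathsf T$ reads only terms outside the gaps.

\emph{The same simulation works after the shift.} Let $\bv'$ equal zero on the intervals $[c_i-R,c_i+R]$, and equal $\bv$ elsewhere. The two sequences differ in boundedly many places, by $O(N^{-1/2})$. So $\|\PP^\bv-\PP^{\bv'}\|\to0$ by Lemma \ref{lem:dens}. The kernel $\mathsf T$ commutes with translation by $\bv'$. Hence
\begin{equation}\label{sim1}
\|\PP^\bv\mathsf T-\PP^\bv\|\le(\nu+1)\omega(g,R)+o(1).
\end{equation}

\emph{The remaining pieces are nearly independent.} Let $\PP_\circ$ and $\PP^\bv_\circ$ be the marginal laws of the terms outside the gaps. Since $\mathsf T$ reads only these terms, $\rho(\PP\mathsf T,\PP^\bv\mathsf T)\ge\rho(\PP_\circ,\PP_\circ^\bv)$. The terms form $\nu+2$ pieces, and each of $\PP_\circ$ and $\PP^\bv_\circ$ is within $(\nu+1)\beta(g)$ of the product of the laws of its pieces.

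The two infinite pieces are not shifted. The $i$th finite piece has length $N(s_i-s_{i-1})+O(1)$ and is shifted by $N^{-1/2}\delta_i$. Apply Lemma \ref{lem:hell} to it, with $u=N^{-1/2}$ and with $\lceil\sqrt N\rceil$ as the gap length in that lemma. Its affinity is at least $1-x_i/8-o(1)$. Together with \eqref{rhoTV}, \eqref{sim0} and \eqref{sim1}, this yields
\[
\liminf_N\rho(\PP,\PP^\bv)\ge\prod_{i=1}^\nu\Big(1-\frac{x_i}8\Big)-2\sqrt{2(\nu+1)\omega(g,R)}-2\sqrt{2(\nu+1)\beta(g)} .
\]
Let $R\to\infty$, then $g\to\infty$, and finally let the mesh of the partition tend to zero.
\end{proof}

Let $P_{N,h}$ be the law of the observations \eqref{model} together with the auxiliary variables $\zeta_i$. These variables do not affect likelihood ratios. An integral of a step function against a process means the corresponding finite sum of increments.

\begin{theorem}\label{thm:lan}
Assume (R). Let $h$ be a step function with values in $\V$, and put $v=\int_0^1\I(h(t))\,dt$. Under $P_{N,0}$,
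\begin{equation}\label{lan}
\log\frac{dP_{N,h}}{dP_{N,0}}=\Delta_N(h)-\frac v2+o_P(1),\qquad
\Delta_N(h)=\int_0^1(J_N^{1/2}h)^TdW_N\Rightarrow \mathcal N(0,v).
\end{equation}
If also $\int_0^1h=0$, then the likelihood ratio can be computed from the data alone:
\begin{equation}\label{adapt}
\log\frac{dP_{N,h}}{dP_{N,0}}=\int_0^1(\hat J^{1/2}h)^Td\hat B-\frac12\int_0^1h^T\hat Jh\,dt+o_P(1).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:exp}, $J_N^{1/2}h$ is bounded and $\int h^TJ_Nh\to v$. By the same lemma, $\Delta_N(h)$ converges to $\mathcal N(0,v)$ under $P_{N,0}$ and to $\mathcal N(v,v)$ under $P_{N,h}$. In view of Lemma \ref{lem:sandwich}, \eqref{lan} will follow from
\begin{equation}\label{goal}
\liminf\rho(P_{N,0},P_{N,h})\ge e^{-v/8}.
\end{equation}
Formula \eqref{adapt} then follows from Lemma \ref{lem:exp}(c).

Under (R1), \eqref{goal} follows from Proposition \ref{prop:aff}, because restricting to $N$ observations cannot decrease the affinity.

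Assume (R2). By Wiener's lemma and the identity $(C^{-1})'=-C^{-1}C'C^{-1}$, we have $C(z)^{-1}=\sum_k\tilde C_kz^k$ with $\sum_k(1+|k|)|\tilde C_k|<\infty$. We first show that
\begin{equation}\label{transfer}
\I_\xi(C(1)^{-1}\delta)\le\I(\delta).
\end{equation}
Put $\xi^{(j)}_t=\sum_{|k|\le j}\tilde C_k(X_{t-k}-\mu)$, so that $\xi^{(j)}_t\to\xi_t$ in $L^1$. For $\phi\in\F$, the variable $\phi(\xi^{(j)}_1,\dots,\xi^{(j)}_r)$ is a member $\phi^{(j)}$ of $\F$ evaluated on a block of $X$. As $j\to\infty$,
\[
\E\partial_\delta\phi^{(j)}\to\E(\partial_{C(1)^{-1}\delta}\phi)(\xi_1,\dots,\xi_r),
\]
and the autocovariances converge at every lag. The processes $\xi^{(j)}$ satisfy (W) with the common summable bound $a(l)\le\E|\xi_0|\sum_{|i+k|>l}|\tilde C_i||C_k|$. By Lemma \ref{lem:cov}, applied to $\phi$ and $\xi^{(j)}$, the long-run variances converge too. This proves \eqref{transfer}.

Let $\bv$ be as in Proposition \ref{prop:aff}. Shifting $X$ by $\bv$ amounts to shifting $\xi$ by the convolution $\tilde C*\bv$. Thus $\rho(P_{N,0},P_{N,h})\ge\rho(\PP,\PP^{\tilde C*\bv})$. Furthermore,
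\[
\sum_t\big|(\tilde C*\bv)_t-C(1)^{-1}v_t\big|\le\sum_k|k||\tilde C_k|\sum_t|v_t-v_{t-1}|=O(N^{-1/2}).
\]
By Lemma \ref{lem:dens} and the bound on $\theta$, we may replace $\tilde C*\bv$ by $C(1)^{-1}\bv$ at a cost of $o(1)$. The same lemma shows that $\xi$ satisfies (R1). Proposition \ref{prop:aff}, applied to $C(1)^{-1}h$, and \eqref{transfer} now give \eqref{goal}.
\end{proof}

\begin{remark}
Under (R), Theorems \ref{thm:test} and \ref{thm:lan} give a dichotomy. A change of size $N^{-1/2}\delta$ leads to a Gaussian shift experiment if $\I(\delta)<\infty$. Otherwise it can be detected with both error probabilities tending to zero.
\end{remark}

\subsection{The power envelope}

As in \citet{ap}, we compare tests by weighted average power. Let $w$ be a probability measure with compact support in $(0,1)\times(\R^d\setminus\{0\})$. For a test $\chi$ and a baseline $u$, put
\[
\pi_N(\chi,u)=\int P_{N,\,u+\delta\one_{(s,1]}}\chi\ w(ds,d\delta).
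\]
For a positive semidefinite matrix $J$ and a path $y$, define
\[
\Lambda_J(y)=\int\exp\big\{-\delta^TJ^{1/2}y(s)-\tfrac12s(1-s)\delta^TJ\delta\big\}\,w(ds,d\delta).
\]
Let $F_J$ be the distribution function of $\Lambda_J(B)$. The test $\chi_N^w$ rejects when $F_{\hat J}(\Lambda_{\hat J}(\hat B))>1-\alpha$. It uses no knowledge of the noise law.

Suppose that $w$ is carried by $(0,1)\times\V$. Let $\Lambda=\Lambda_J(B)$, where $J$ is any positive semidefinite matrix that represents $\I$ on $\V$. The law of $\Lambda$ does not depend on this choice. It has no atoms. Indeed, choose a unit vector $e$ such that $\delta^TJ^{1/2}e\ne0$ with positive $w$-probability. Given the other coefficients in the sine expansion of $B$, the variable $\Lambda$ is a strictly convex function of the Gaussian coefficient of $\sin(\pi t)e$. We can therefore choose $c$ with $P(\Lambda>c)=\alpha$, and we put
\[
\pi^*(w)=\E[\Lambda;\Lambda>c].
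\]
For a point mass at $(s,\delta)$, with $z_\alpha$ the upper normal quantile, this is
\begin{equation}\label{env}
\Phi\big(\sqrt{s(1-s)\I(\delta)}-z_\alpha\big).
\end{equation}

\begin{theorem}\label{thm:opt}
Let $w$ be as above and carried by $(0,1)\times\V$.
\begin{enumerate}
\item[(i)] Under (W), $P_{N,u}\chi_N^w\to\alpha$ and $\pi_N(\chi_N^w,u)\to\pi^*(w)$ for every constant $u$.
\item[(ii)] Assume (R). Let $\chi_N$ be any tests, possibly depending on the law of $X$, such that $\limsup P_{N,u}\chi_N\le\alpha$ for every constant $u$. Then
\[
\inf_u\liminf_{N\to\infty}\pi_N(\chi_N,u)\le\pi^*(w).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that the restriction of $J_N^{1/2}$ to $\V$ converges to a linear map $U$ with $|U\delta|^2=\I(\delta)$. We represent $\Lambda$ with $U\delta$ in place of $J^{1/2}\delta$.

(i) By Lemma \ref{lem:exp}, the restriction of $\hat J^{1/2}$ to $\V$ converges in probability to $U$. So $F_{\hat J}$ converges uniformly, in probability, to the continuous distribution function of $\Lambda$. The claim on the size now follows from $\hat B\Rightarrow B$.

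Under the alternative $(s,\delta)$, the limit in \eqref{drift} has density
\[
\exp\{-(U\delta)^TB(s)-\tfrac12s(1-s)\I(\delta)\}
\]
with respect to the law of $B$, by the Cameron--Martin formula. The limiting power is the expectation of this density on $\{\Lambda>c\}$. Integration over $w$ gives $\pi^*(w)$.

(ii) Let $\lambda$ be the centered normal law on $\V$ with covariance $\varsigma^2\mathrm{Id}$. Put $h_{s,\delta}=\delta\{\one_{(s,1]}-(1-s)\}$ and
\[
Q_0=\int P_{N,u}\,d\lambda,\qquad Q_1=\iint P_{N,u+h_{s,\delta}}\,dw\,d\lambda .
\]
Translating $u$ by $(1-s)\delta$ changes $\lambda$ by $O(1/\varsigma)$ in total variation. So $\int\pi_N(\chi_N,u)\,d\lambda\le Q_1\chi_N+O(1/\varsigma)$, uniformly in $N$. Also $\limsup Q_0\chi_N\le\alpha$, and
\begin{equation}\label{NP}
Q_1\chi_N\le c\,Q_0\chi_N+1-\int\min(dQ_1,c\,dQ_0).
\end{equation}
By Theorem \ref{thm:lan}, the log-likelihood ratio of $u+h_{s,\delta}$ against $0$ equals
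\[
(Uu)^TW_N(1)-\tfrac12\I(u)-(U\delta)^T\{W_N(s)-sW_N(1)\}-\tfrac12s(1-s)\I(\delta)+o_P(1).
\]
That of $u$ is obtained by setting $\delta=0$.

In both mixtures, discard the parts singular to $P_{N,0}$ and truncate the likelihood ratios at $M$. This can only decrease the integral in \eqref{NP}. By bounded convergence, the $o_P(1)$ terms may then be dropped inside the mixtures. What remains is the expectation of a bounded functional of $W_N$ that is continuous in the uniform norm. Letting $N\to\infty$ and then $M\to\infty$, we obtain
\[
\liminf\int\min(dQ_1,c\,dQ_0)\ge\E\min(\ell\Lambda,c\ell),\qquad \ell=\int e^{(Uu)^TW(1)-\I(u)/2}\,d\lambda .
\]
The variable $\ell$ has mean one and is independent of $B$, so the right side equals $\E\min(\Lambda,c)$. Since $\E\Lambda=1$, \eqref{NP} gives
\[
\limsup Q_1\chi_N\le c\alpha+1-\E\min(\Lambda,c)=\pi^*(w).
\]
Apply Fatou's lemma in $u$, and let $\varsigma\to\infty$.
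\end{proof}

\section{Application}\label{sec:app}

\paragraph{Linear processes with $m$-dependent innovations.}
Let $X_t=\mu+\sum_{k\ge0}C_k\xi_{t-k}$, where $\xi$ is strictly stationary, $m$-dependent and square integrable, and $\sum_kk|C_k|<\infty$. This is the linear model of \citet{samanta}. Condition (W) and the assumptions of Proposition \ref{prop:sigma} hold. The test \eqref{test} therefore has limiting size $\alpha$ whatever the rank of $\Sigma$. If $\Sigma$ is nonsingular, Remark \ref{rem:dom} applies. If $\Sigma$ is singular, the power tends to one against every local change with $\delta$ outside its range.

Suppose further that $C(z)$ is invertible on the unit circle and that $\xi_t=\xi'_t+\varepsilon_t$. Here $\xi'$ is any stationary $m$-dependent sequence, and the $\varepsilon_t$ are i.i.d., independent of $\xi'$, with a density that has an integrable gradient. Conditioning on $\xi'$ gives $\theta(v)=O(|v|)$. So (R2) holds, and Theorems \ref{thm:lan} and \ref{thm:opt} apply.

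\paragraph{Nonlinear models.}
Condition (R1) holds for every stationary Markov chain of finite order with a transition density and summable $\beta$-coefficients. It also holds if the observations are conditionally independent given a hidden stationary sequence with summable $\beta$-coefficients, each with a density determined by the current hidden state. The tests do not need to know the order of the chain or the hidden structure.

\paragraph{The gain can come entirely from dependence.}
Let $a_t,b_t$ be independent symmetric signs. For each $t$, choose $\epsilon_t$ independently and uniformly from the three values $a_{t+1}$, $a_tb_{t+1}$ and $b_t$. These signs are $1$-dependent and pairwise independent, and $\E\epsilon_1\epsilon_2\epsilon_3=1/27$. Given the signs, let the $X_t$ be independent with densities
\[
(2\pi)^{-1/2}e^{-x^2/2}\big(1+\tfrac12\epsilon_t\sin\kappa x\big),\qquad\kappa\ge1 .
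\]
Then (R1) holds, and the $X_t$ are pairwise independent standard normal variables. Hence $\Sigma=1$, and no score of a single observation gives a ratio above $1$ in \eqref{introI} with $\delta=1$.

Now take $\phi=\cos(\kappa x_1)\sin(\kappa x_2)\sin(\kappa x_3)$ and put $q=(1-e^{-2\kappa^2})/4$. We have $\E[\sin\kappa X_t\mid\epsilon]=q\epsilon_t$ and $\E[\cos\kappa X_t\mid\epsilon]=e^{-\kappa^2/2}$. So $\E\partial_1\phi=-\kappa q^3/27$, while $\sigma^2(\phi)\le7$. In the other direction, the conditional location scores are bounded by $|x|+\kappa$. Integration by parts gives $I_b(1)\le2(1+\kappa^2)b$. By Remark \ref{rem:fisher},
\[
\frac{q^6\kappa^2}{7\cdot27^2}\le\I(1)\le2(1+\kappa^2).
\]
The efficiency of the test \eqref{test} relative to the classical test is thus finite for each $\kappa$ and unbounded as $\kappa\to\infty$.

\paragraph{Condition (R) cannot be omitted.}
Let $X_t=\eta_t+\eta_{t-1}$, with $\eta_t$ independent standard normal. This sequence is $1$-dependent, and all its finite-dimensional laws have smooth densities. A common shift of $X$ by $\delta$ is a shift of $\eta$ by $\delta/2$, so $\I(\delta)\le\delta^2/4$. Proposition \ref{prop:sigma} gives equality.

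Put $\tau=\lfloor Ns\rfloor$. Let $\ell_t$ interpolate linearly between $\ell_0=0$, $\ell_\tau=1$ and $\ell_{N+1}=0$, and consider
\[
V_N=\sqrt N\sum_{t=1}^N(-1)^{t-\tau-1}\ell_tY_t .
\]
Its variance is $N\sum_{t=0}^N(\ell_t-\ell_{t+1})^2\to1/\{s(1-s)\}$. Under $h=u+\delta\one_{(s,1]}$, its mean tends to $\delta/2$ for every $u$. Because the signs alternate, $V_N$ is asymptotically independent of the ordinary CUSUM at $\tau$. Each of the two statistics has squared standardized drift $s(1-s)\delta^2/4$. Combining them gives a test with limiting power
\[
\Phi\big(\sqrt{2s(1-s)\I(\delta)}-z_\alpha\big),
\]
which exceeds \eqref{env}. So neither the conditional density in (R1) nor the invertibility in (R2) can be removed from Theorems \ref{thm:lan} and \ref{thm:opt}(ii).

\section{Conclusion}

Under (R), the difficulty of detecting a mean change of order $N^{-1/2}$ is described by the information rate $\I$. Ignorance of the noise law, including its dependence structure, costs no limiting power in the sense of Theorem \ref{thm:opt}. The long-run covariance describes only what linear scores achieve. Under the weaker condition (W), the test \eqref{test} remains valid, even if that covariance is singular, and its local power is at least that of the classical test.

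The results are asymptotic, for a fixed dimension and a fixed noise law. The tuning constants were chosen to keep the proofs short, and we make no claim about performance in moderate samples. When $\I(\delta)=\infty$ we have not determined the best detection rate. For filters with zeros on the unit circle, the last example shows that the envelope can contain further terms, and we have not identified them in general.

\end{document}
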